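# The Exact Range of Constant Weights in a Hybrid Tseng Algorithm for Pseudomonotone Variational Inequalities Involving a Strict Pseudocontraction

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Cho's inertial Tseng–viscosity algorithm in a real Hilbert space. It seeks a fixed point of a $\zeta$-strict pseudocontraction $T$ that also solves a variational inequality with a Lipschitz, pseudomonotone, sequentially weakly continuous operator. Let $\sigma,\delta\in(0,1)$ be constant weights on the current iterate and on $T$, and let $\mu\in(0,1)$ be the step-size parameter. We prove that the algorithm converges strongly to the viscosity solution for every consistent problem if and only if
$$\delta\le(1-\zeta)\Big(1-\frac{(1+\mu)\sigma^2}{1-\mu+2\mu\sigma}\Big).$$
This range strictly contains the usual one, $\delta\le(1-\zeta)(1-\sigma)$, and asymptotic regularity need not be assumed. Outside it, even a bounded, asymptotically regular run in $\mathbf R^3$ can have the wrong limit. The convergence theorem also covers demicontractive $T$ with $I-T$ demiclosed at zero. It allows variable weights $\delta_n$ that stay in a compact subset of $(0,1-\zeta)$ and exceed the bound by $o(\sqrt{\beta_n})$, where $\beta_n$ is the viscosity parameter. In this larger class, $o$ cannot be replaced by $O$.

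**Keywords:** Tseng's method; variational inequality; strict pseudocontraction; viscosity approximation; sharp relaxation bound

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set and $P_C$ the metric projection onto $C$. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $t_+=\max\{t,0\}$. For $\zeta\in[0,1)$, a map $T:H\to H$ is a *$\zeta$-strict pseudocontraction* if $V=I-T$ satisfies
$$2\langle Vx-Vy,x-y\rangle\ge(1-\zeta)\|Vx-Vy\|^2\tag{1}$$
for all $x,y\in H$. It is *$\zeta$-demicontractive* if its fixed point set $\mathrm{Fix}(T)$ is nonempty and (1) holds for $x\in H$ and $y\in\mathrm{Fix}(T)$. We call $I-T$ *demiclosed at zero* if $x_j\rightharpoonup x$ and $x_j-Tx_j\to0$ imply $Tx=x$. An operator $A:H\to H$ is

(i) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$;

(ii) *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

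The variational inequality problem asks for $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Its solution set is $\mathrm{VI}(C,A)$. Korpelevich's extragradient method [1] uses two projections per iteration, and Tseng's method [2] uses one. Moudafi's viscosity technique [3] adds a contraction $f$ in order to select a solution and obtain strong convergence.

Building on Yao, Liou and Kang [4], Cho [5] considered the iteration
$$x_{n+1}=\sigma_nx_n+\gamma_nu_n+\delta_nT\big(\beta_nf(x_n)+(1-\beta_n)u_n\big),\qquad\sigma_n+\gamma_n+\delta_n=1,$$
where $u_n$ is an inertial Tseng step with an adaptive step size. In [5], the operator $A$ is Lipschitz, pseudomonotone and sequentially weakly continuous, and $A(H)$ is bounded. The map $T$ is a $\zeta$-strict pseudocontraction, $f:H\to C$ is a $\rho$-contraction with $\rho<1/2$, and the weights satisfy, among other conditions,
$$\delta_n\le(1-\zeta)(1-\sigma_n),\qquad\gamma_n<(1-2\rho)\delta_n.\tag{2}$$
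These two inequalities force $\zeta<1/2$. With $\Omega=\mathrm{Fix}(T)\cap\mathrm{VI}(C,A)$ and $x^*=P_\Omega f(x^*)$, the main theorem of [5] is the criterion
$$x_n\to x^*\iff x_{n+1}-x_n\to0\ \text{ and }\ \sup_n\|x_n-f(x_n)\|<\infty.\tag{3}$$

Related schemes are known to converge without an asymptotic regularity assumption. See Maingé [6] and, for an inertial Tseng method with demicontractive maps, Uzor, Alakoya and Mewomo [7]. The usual approach is to average $T$ with the identity until it becomes quasi-nonexpansive. This is the role of the first inequality in (2).

Composition theorems can go further. The constant of Ogura and Yamada [8] for a product of averaged maps was extended to conically averaged maps in [9,10], and to demicontractions by Cegielski [11]; see also [12]. Tseng's step is a relaxed projection onto a separating half-space (see Giselsson [13]), so these results apply to it. Put
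$$\Lambda_\mu(\sigma)=(1-\zeta)\Big(1-\frac{(1+\mu)\sigma^2}{1-\mu+2\mu\sigma}\Big).\tag{4}$$
For $\delta<\Lambda_\mu(\sigma)$, one can deduce from [11] that the step without inertia and viscosity decreases the squared distance to each solution by a multiple of the squared residual. This multiple vanishes at $\delta=\Lambda_\mu(\sigma)$. Moreover, although the composition constant in [11] is optimal, its optimality concerns a single step of general maps. It does not show that Tseng iterations fail for larger $\delta$.

We settle the critical and the supercritical cases.

- Theorem 1 proves strong convergence up to and including $\Lambda_\mu$, and with an excess of $o(\sqrt{\beta_n})$. It requires $0<\liminf\delta_n\le\limsup\delta_n<1-\zeta$, which also holds in [5]. The main point is that a decrease of *fourth* order in the residual survives at the threshold. The right-hand side of (3), the boundedness of $A(H)$, the bound $\rho<1/2$ and both inequalities in (2) are no longer assumed.
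- Theorem 2 shows that, for all constant weights $\sigma,\delta\in(0,1)$ with $\delta>\Lambda_\mu(\sigma)$, runs can diverge and criterion (3) is false.
- Theorem 3 shows that the tolerance $o(\sqrt{\beta_n})$ is optimal in the demicontractive class.

Section 2 lists the tools we use. Section 3 contains the algorithm and the three theorems, and Section 4 gives an example at the threshold.

## 2. Preliminaries

**Lemma 1** ([14]). *If $T$ is a strict pseudocontraction, then $I-T$ is demiclosed at zero.*

**Lemma 2** ([15]). *Let $A$ be continuous and pseudomonotone. A point $z\in C$ lies in $\mathrm{VI}(C,A)$ if and only if $\langle Ay,y-z\rangle\ge0$ for all $y\in C$.*

**Lemma 3** ([16]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n+\iota_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$, $\limsup b_n\le0$, $\iota_n\ge0$ and $\sum\iota_n<\infty$. Then $a_n\to0$.*

Inequality (1) says that $I-(1-\zeta)V$ is nonexpansive. Kirszbraun's extension theorem therefore takes the following form.

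**Lemma 4** ([17]). *If $S\subset\mathbf R^m$ and $V:S\to\mathbf R^m$ satisfies (1) on $S$, then $I-V$ extends to a $\zeta$-strict pseudocontraction of $\mathbf R^m$.*

## 3. Results

We use the following assumptions.

**(H1)** $A:H\to H$ is pseudomonotone and $L$-Lipschitz. If $y_j\in C$, $y_j\rightharpoonup z$ and $Ay_j\to0$, then $z\in\mathrm{VI}(C,A)$.

**(H2)** $T$ is $\zeta$-demicontractive, $I-T$ is demiclosed at zero, and $\Omega=\mathrm{Fix}(T)\cap\mathrm{VI}(C,A)\neq\emptyset$.

**(H3)** $f:H\to H$ is Lipschitz, and there is $\rho\in[0,1)$ with $\langle f(x)-f(y),x-y\rangle\le\rho\|x-y\|^2$ for all $x,y$.

**(H4)** $\beta_n\in(0,1)$, $\beta_n\to0$, $\sum\beta_n=\infty$, $\epsilon_n\in(0,1]$ and $\epsilon_n/\beta_n\to0$.

The second part of (H1) holds if $A$ is sequentially weakly continuous. By Lemma 2, it also holds if $A$ is monotone. By Lemma 1, (H2) covers strict pseudocontractions, and (H3) covers all contractions.

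The set $\mathrm{VI}(C,A)$ is closed and convex by Lemma 2. So is
$$\mathrm{Fix}(T)=\bigcap_{x\in H}\{q:2\langle x-Tx,x-q\rangle\ge(1-\zeta)\|x-Tx\|^2\}.$$
Since $F=I-f$ is Lipschitz and strongly monotone, there is a unique $x^*\in\Omega$ with
$$\langle Fx^*,q-x^*\rangle\ge0\qquad\forall q\in\Omega.\tag{5}$$

**Algorithm 1** ([5]). Take $x_0,x_1\in H$, $\alpha,\tau_1>0$ and $\mu\in(0,1)$. Take weights $\sigma_n\in[0,1)$ and $\delta_n\in(0,1)$, and put $\gamma_n=1-\sigma_n-\delta_n$. We do not require $\gamma_n\ge0$.

*Step 1.* Choose $\alpha_n\in[0,\alpha]$ with $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n$, and put $w_n=x_n+\alpha_n(x_n-x_{n-1})$.

*Step 2.* Put $y_n=P_C(w_n-\tau_nAw_n)$ and $u_n=y_n-\tau_n(Ay_n-Aw_n)$.

*Step 3.* Put $z_n=\beta_nf(x_n)+(1-\beta_n)u_n$ and
$$x_{n+1}=\sigma_nx_n+\gamma_nu_n+\delta_nTz_n,\qquad\tau_{n+1}=\min\Big\{\tau_n,\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\Big\},$$
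with $\tau_{n+1}=\tau_n$ if $Aw_n=Ay_n$.

Write $k=1-\zeta$, $\kappa=(1-\mu)/(1+\mu)$ and $\Lambda=\Lambda_\mu$. Then (4) becomes
$$\Lambda(\sigma)=\frac{k(1-\sigma)(\kappa+\sigma)}{\kappa+\sigma-\kappa\sigma},\qquad\text{equivalently}\qquad\frac{k}{\Lambda(\sigma)}=1+\frac{\sigma^2}{(1-\sigma)(\kappa+\sigma)}.\tag{6}$$
The function $\Lambda$ is continuous and strictly decreasing on $[0,1]$, with $\Lambda(0)=k$ and $\Lambda(1)=0$. Our condition on the weights is

**(W)** $\ 0<\liminf\delta_n\le\limsup\delta_n<1-\zeta\ $ and $\ (\delta_n-\Lambda(\sigma_n))_+=o(\sqrt{\beta_n})$.

**Remark 1.** For $\sigma\in(0,1)$, the ratio of $\Lambda(\sigma)$ to $(1-\zeta)(1-\sigma)$ exceeds $1$, and it tends to $2/(1+\mu)$ as $\sigma\to1$. In addition to (2), paper [5] assumes $\liminf\sigma_n>0$ and $\liminf\delta_n>0$. Its hypotheses therefore imply (H1)–(H4) and (W).

In Lemmas 5–7 we assume (H1)–(H4) and (W). The letters $c$ and $M$ denote positive constants that do not depend on $n$ and may change from line to line. Define the residuals
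$$d_n=w_n-u_n,\qquad v_n=z_n-Tz_n,\qquad r_n=(\|d_n\|^2+\|v_n\|^2)^{1/2}.$$

**Lemma 5.** *We have $\inf\tau_n>0$. There are numbers $\kappa_n\le\kappa$ with $\sum(\kappa-\kappa_n)<\infty$ such that, for all large $n$, we have $\kappa_n>0$ and*
$$\|w_n-y_n\|\le M\|d_n\|,\qquad2\langle d_n,w_n-x^*\rangle\ge(1+\kappa_n)\|d_n\|^2.\tag{7}$$
*If $A$ is monotone, the same holds with $\kappa=(1-\mu^2)/(1+\mu^2)$.*

**Proof.** The sequence $\{\tau_n\}$ is nonincreasing and bounded below by $\min\{\tau_1,\mu/L\}$. Hence $\mu_n=\mu\tau_n/\tau_{n+1}$ satisfies $\mu_n\ge\mu$ and $\sum(\mu_n-\mu)<\infty$. Let $n$ be so large that $\mu_n<1$.

Put $a=w_n-y_n$ and $b=\tau_n(Aw_n-Ay_n)$. Then $d_n=a-b$ and $\|b\|\le\mu_n\|a\|$, so
$$(1-\mu_n)\|a\|\le\|d_n\|\le(1+\mu_n)\|a\|.$$
This gives the first part of (7).

Since $d_n=(w_n-\tau_nAw_n-y_n)+\tau_nAy_n$, the projection inequality yields
$$\langle d_n,y-y_n\rangle\le\tau_n\langle Ay_n,y-y_n\rangle\qquad\forall y\in C.\tag{8}$$
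For $y=x^*$, the right-hand side is nonpositive by Lemma 2. Consequently
$$2\langle d_n,w_n-x^*\rangle\ge2\langle d_n,a\rangle=\|d_n\|^2+\|a\|^2-\|b\|^2\ge\|d_n\|^2+(1-\mu_n^2)\|a\|^2.$$
Thus (7) holds with $\kappa_n=(1-\mu_n)/(1+\mu_n)$. If $A$ is monotone, then $\langle a,b\rangle\ge0$ and $\|d_n\|^2\le(1+\mu_n^2)\|a\|^2$. In that case we may take $\kappa_n=(1-\mu_n^2)/(1+\mu_n^2)$. □

The next lemma is the main estimate.

**Lemma 6.** *Let $R_n=1+\|x_n-x^*\|$. There is a summable sequence $\iota_n\ge0$ such that, for all large $n$,*
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-2\delta_n\beta_n\langle Fx_n,x_n-x^*\rangle-c\,\frac{r_n^4}{R_n^2}+\big(\iota_n+o(\beta_n)\big)R_n^2.\tag{9}$$

**Proof.** We take $n$ large and omit it from the notation, except in $\kappa_n$ and $x_{n+1}$. Put
$$s=1-\sigma,\quad X=w-x^*,\quad g=u-f(x),\quad m=sd+\delta v,\quad t=r/R.$$
By (W), the numbers $\delta$, $\Lambda(\sigma)$ and $s$ are bounded away from zero. The algorithm gives
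$$z-x^*=X-d-\beta g,\qquad x_{n+1}-x^*=X-m-\delta\beta g-\sigma(w-x).\tag{10}$$
By (H2),
$$2\langle v,X-d-\beta g\rangle\ge k\|v\|^2.\tag{11}$$
Since $\|w-x\|\le\epsilon\le1$, we have $\|X\|\le R$. Using (7), (H3) and (11) in turn, we see that $\|d\|$, $\|g\|$ and $\|v\|$ are at most $MR$. In particular, $t\le M$.

*Completing the square.* Let $\Delta=\|X\|^2-\|X-m\|^2=2\langle m,X\rangle-\|m\|^2$. By (7) and (11),
$$\Delta\ge s(\kappa_n+\sigma)\|d\|^2+2\delta\sigma\langle d,v\rangle+\delta(k-\delta)\|v\|^2+2\delta\beta\langle v,g\rangle.$$
Introduce the vector
$$E=s(\kappa+\sigma)d+\delta\sigma v=s\kappa d+\sigma m.\tag{12}$$
By (6), the lower bound for $\Delta$ equals
$$\frac{\|E\|^2}{s(\kappa+\sigma)}+k\delta\Big(1-\frac{\delta}{\Lambda(\sigma)}\Big)\|v\|^2-s(\kappa-\kappa_n)\|d\|^2+2\delta\beta\langle v,g\rangle.$$
Put $\chi=(\kappa-\kappa_n)+(\delta-\Lambda(\sigma))_+$. Since $s(\kappa+\sigma)\le1$, we obtain
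$$\Delta\ge\|E\|^2+k\delta\Big(1-\frac{\delta}{\Lambda(\sigma)}\Big)_+\|v\|^2-\eta R^2,\qquad\eta=M(\chi t^2+\beta t).\tag{13}$$
Here $\eta\to0$, so we may assume $\eta\le1$.

*The fourth-order decrease.* We claim that
$$\Delta\ge(ct^4-2\eta)R^2.\tag{14}$$
Fix $\sigma_0\in(0,1)$ with $\Lambda(\sigma_0)>\limsup\delta_n$. If $\sigma\le\sigma_0$, the coefficient of $\|v\|^2$ in (13) is bounded away from zero. Also $\|d\|\le M(\|E\|+\|v\|)$ by (12). Hence $\Delta\ge(ct^2-\eta)R^2$, and (14) follows because $t\le M$.

Now let $\sigma>\sigma_0$. We use the second expression for $E$ in (12), together with $2\langle d,X\rangle\ge\|d\|^2$ and $\Delta\ge-\eta R^2$:
$$\begin{aligned}2R\|E\|\ge2\langle E,X\rangle&=2s\kappa\langle d,X\rangle+\sigma(\|m\|^2+\Delta)\\&\ge s\kappa\|d\|^2+\sigma_0\|m\|^2-\eta R^2\\&\ge(ct^2-\eta)R^2.\end{aligned}$$
The last step uses $v=(m-sd)/\delta$. It follows that $c^2t^4\le8\|E\|^2/R^2+2\eta^2$. Inserting this in (13) proves (14).

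*The perturbations.* By (10) and $\|X\|^2\le\|x-x^*\|^2+2\epsilon R$,
$$\|x_{n+1}-x^*\|^2\le\|x-x^*\|^2-\Delta-2\delta\beta\langle g,X-m\rangle+M(\epsilon+\beta^2)R^2.$$
The vectors $g-Fx=(w-x)-d$ and $(X-m)-(x-x^*)=(w-x)-m$ have norm at most $\epsilon+2r$. Hence
$$\langle g,X-m\rangle\ge\langle Fx,x-x^*\rangle-M(\epsilon+t)R^2.$$
Together with (14), this gives
$$\|x_{n+1}-x^*\|^2\le\|x-x^*\|^2-2\delta\beta\langle Fx,x-x^*\rangle+\big[-ct^4+M(\chi t^2+\beta t+\epsilon+\beta^2)\big]R^2.$$
By Young's inequality, the bracket is at most $-\frac c2t^4+M(\chi^2+\beta^{4/3}+\epsilon)$. Finally, (W) and (H4) give
$$\chi^2+\beta^{4/3}+\epsilon\le2(\kappa-\kappa_n)^2+o(\beta).$$
The first term on the right is summable, which proves (9). □

The argument for $A$ in the next lemma follows Vuong [18].

**Lemma 7.** *If $r_{n_j}\to0$ and $x_{n_j}\rightharpoonup z$, then $z\in\Omega$.*

**Proof.** All limits are taken along the subsequence, which is bounded. By (7) and (H4), each of $w_n$, $y_n$, $u_n$, $z_n$ differs from $x_n$ by a vector tending to zero. Thus $z\in C$. Since $v_n\to0$, we also have $Tz=z$.

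If $\liminf\|Ay_n\|=0$, then $z\in\mathrm{VI}(C,A)$ by (H1). Otherwise, fix $y\in C$ and, for large $n$, put
$$h_n=\frac{\langle Ay_n,y_n-y\rangle_+}{\|Ay_n\|^2}\,Ay_n.$$
By (8) and $\inf\tau_n>0$, we have $h_n\to0$. Since $\langle Ay_n,y+h_n-y_n\rangle\ge0$, pseudomonotonicity gives $\langle A(y+h_n),y+h_n-y_n\rangle\ge0$. In the limit, $\langle Ay,y-z\rangle\ge0$. Lemma 2 completes the proof. □

**Theorem 1.** *Under (H1)–(H4) and (W), every sequence generated by Algorithm 1 converges strongly to the solution $x^*$ of (5). If $A$ is monotone, then $\Lambda_\mu$ may be replaced in (W) by the larger function $\Lambda_{\mu^2}$.*

**Proof.** Put $a_n=\|x_n-x^*\|^2$. By (H3),
$$\langle Fx_n,x_n-x^*\rangle\ge(1-\rho)a_n+\langle Fx^*,x_n-x^*\rangle.\tag{15}$$

**Step 1.** We show that $\{x_n\}$ is bounded. The right-hand side of (15) is at least $\frac{1-\rho}2(1+a_n)-M$, and $R_n^2\le2(1+a_n)$. For large $n$, (9) therefore gives
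$$1+a_{n+1}\le(1-c\beta_n+2\iota_n)(1+a_n)+M\beta_n,$$
with $c\beta_n<1$. Hence
$$\max\{1+a_{n+1},M/c\}\le(1+2\iota_n)\max\{1+a_n,M/c\}.$$
Since $\prod(1+2\iota_n)<\infty$, the sequence is bounded.

**Step 2.** We put (9) in the form of Lemma 3. Let $\lambda_n=2(1-\rho)\delta_n\beta_n$, so that $\lambda_n\to0$ and $\sum\lambda_n=\infty$. By Step 1, (9) and (15), for large $n$,
$$a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n+M\iota_n,\qquad b_n=\frac{\langle Fx^*,x^*-x_n\rangle}{1-\rho}-\frac{c\,r_n^4}{\lambda_n}+o(1).$$

**Step 3.** We show that $\limsup b_n\le0$. Suppose that $b_{n_j}\ge\varepsilon>0$ along a subsequence. The first term of $b_n$ is bounded, so $r_{n_j}^4\le M\lambda_{n_j}\to0$. Passing to a further subsequence, we may assume $x_{n_j}\rightharpoonup z$. Lemma 7 gives $z\in\Omega$. Then (5) gives $\limsup b_{n_j}\le0$, a contradiction. By Lemma 3, $a_n\to0$.

If $A$ is monotone, take $\kappa=(1-\mu^2)/(1+\mu^2)$, as Lemma 5 permits. Formula (6) then defines $\Lambda_{\mu^2}$, and the proofs are unchanged. □

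We turn to necessity. Identify $\mathbf R^2$ with the complex plane $\mathbf C$. Our examples use operators of the form $x\mapsto h(x)Bx$, where $h>0$ and $B$ is linear and skew. Every such operator is pseudomonotone, because $\langle Bx,y-x\rangle=\langle By,y-x\rangle$. The Tseng step and $T$ will turn the iterate through small angles in opposite directions.

**Lemma 8.** *Fix $\sigma,\mu\in(0,1)$, and put $s=1-\sigma$ and $\Lambda=\Lambda_\mu(\sigma)$. For $\theta>0$ and $\varrho\in[1,1+\theta^4]$, define*
$$a=\frac{\sigma\theta}{s(1-\mu)},\quad\nu=\mu-\frac{4a^2}{\mu},\quad D=(1+\nu)a(a+i),\quad\omega=\varrho e^{i\theta},\quad p=\frac{1-\omega-sD}{1-D}.$$
*For small $\theta$, we have $0<\nu<\mu$ and*
$$\nu^2+(1+\nu)^2a^2\le\mu^2.\tag{16}$$
*There is $c_0>0$ such that, as $\theta\to0$ and uniformly in $\varrho$,*
$$2\operatorname{Re}p=c_0\theta^2+O(\theta^4),\qquad k|p|^2=\Lambda c_0\theta^2+O(\theta^4).\tag{17}$$

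**Proof.** For small $\theta$ we have $0<\nu<\mu$. Thus $\nu^2\le\mu\nu=\mu^2-4a^2$, which gives (16).

Put $\kappa=(1-\mu)/(1+\mu)$, $\ell=\sigma/(s\kappa)$ and $h=1-\omega-sD$. Then $(1+\mu)a=\ell\theta$, and
$$\begin{aligned}\operatorname{Re}D&=\tfrac12(1+\kappa)\ell^2\theta^2+O(\theta^4),&\operatorname{Im}D&=\ell\theta+O(\theta^3),\\ \operatorname{Re}h&=\tfrac12\big(1-s(1+\kappa)\ell^2\big)\theta^2+O(\theta^4),&\operatorname{Im}h&=-(1+s\ell)\theta+O(\theta^3).\end{aligned}$$
It follows that $|1-D|^2=1+O(\theta^2)$ and
$$|h|^2=(1+s\ell)^2\theta^2+O(\theta^4),\qquad2\operatorname{Re}\big(h\,\overline{(1-D)}\big)=c_0\theta^2+O(\theta^4),$$
where
$$c_0=1+2\ell+s(1-\kappa)\ell^2=\frac{(\kappa+\sigma)(\kappa+\sigma-\kappa\sigma)}{s\kappa^2}.$$
Since $1+s\ell=(\kappa+\sigma)/\kappa$, formula (6) gives $k(1+s\ell)^2=\Lambda c_0$. This proves (17). □

**Theorem 2.** *Let $\zeta\in[0,1)$, $\sigma,\mu\in(0,1)$, $\tau_1>0$ and $\Lambda_\mu(\sigma)<\delta<1$. Consider Algorithm 1 with $\sigma_n\equiv\sigma$, $\delta_n\equiv\delta$, $\alpha_n\equiv0$ and $C=H$. Each of the following occurs for some Lipschitz pseudomonotone $A$, some $\zeta$-strict pseudocontraction $T$, some $\frac14$-contraction $f$ and some initial point.*

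*(a) $H=\mathbf R^2$, $\Omega=\{0\}$, and $\|x_n\|\to\infty$ for every sequence $\{\beta_n\}$ as in (H4).*

*(b) $H=\mathbf R^3$, $A(H)$ is bounded, $\Omega\ne\emptyset$, and for some decreasing sequence $\{\beta_n\}$ as in (H4), the iterates converge to a point different from $x^*$.*

**Proof.** After rescaling $A$, we may assume $\tau_1=1$.

**Step 1.** We build a planar model. Use Lemma 8 with $\theta=2\pi/N$, where $N$ is a large integer, and put
$$b=\frac p\delta,\qquad\varphi=1-D-\frac{\omega}{1-b}.$$
Since $\delta>\Lambda$, (17) shows that for large $N$,
$$\eta:=2\operatorname{Re}b-k|b|^2>0.\tag{18}$$
The numbers $a,D,b,\varphi$ tend to zero with $\theta$, so we may assume that they have modulus at most $1/8$. The ratio $(\arctan a)/\theta$ tends to the constant $a/\theta$ strictly from below. Hence it is not an integer for large $N$. We can therefore choose a smooth $\theta$-periodic function $G:\mathbf R\to[1,2]$ with $G(0)=1$ and $G(-\arctan a)=1+\nu$.

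On $\mathbf C$, define $A0=0$ and
$$A\xi=iaG(\arg\xi)\,\xi,\qquad T\xi=(1-b)\xi,\qquad f(\xi)=\varphi\xi.$$
The operator $A$ is pseudomonotone. It is Lipschitz because it is positively homogeneous and smooth away from $0$. By (18), $T$ is a $\zeta$-strict pseudocontraction. Clearly $\Omega=\{0\}$.

Suppose that $\tau_n=1$ and that $x_n=\xi\ne0$ has argument in $\theta\mathbf Z$. Then
$$y_n=(1-ia)\xi,\qquad Ay_n=D\xi,\qquad u_n=(1-D)\xi.$$
By (16), $|Ay_n-A\xi|=a\,|(1+\nu)a+i\nu|\,|\xi|\le\mu|\xi-y_n|$. Thus $\tau_{n+1}=1$. The definition of $p$ gives $\sigma+(s-p)(1-D)=\omega$, and so
$$z_n=\Big(1-D-\frac{\beta_n\omega}{1-b}\Big)\xi,\qquad x_{n+1}=(1-\delta\beta_n)\,\omega\,\xi.\tag{19}$$
The argument of $x_{n+1}$ again lies in $\theta\mathbf Z$. If $x_1=1$, then (19) holds for every $n$.

**Step 2.** For (a), take $\varrho=1+\theta^4$. Then $|x_{n+1}|/|x_n|\to\varrho>1$.

**Step 3.** For (b), take $\varrho=1$ and $H=\mathbf C\times\mathbf R$. Define
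$$\tilde A(\xi,t)=\big(\min\{1,2/|\xi|\}\,A\xi,\,0\big),\qquad\tilde f(\xi,t)=(\varphi\xi,0).$$
The first component of $\tilde A$ is $A$ composed with the projection onto the disc of radius $2$. Hence $\tilde A$ is bounded and Lipschitz. It is pseudomonotone, being a positive multiple of a skew map.

Put $\xi_1=1$ and define recursively
$$\beta_n=\tfrac18\min\{1,\eta\}\,|\xi_n|^2,\qquad\xi_{n+1}=(1-\delta\beta_n)\omega\xi_n,\qquad Z_n=\Big(1-D-\frac{\beta_n\omega}{1-b}\Big)\xi_n.$$
Then $\beta_{n+1}=(1-\delta\beta_n)^2\beta_n$, so $\beta_n$ decreases strictly to $0$. It follows that $\prod(1-\delta\beta_n)=0$, and hence $\sum\beta_n=\infty$. Also $|Z_n|\ge|\xi_n|/2$.

On the set consisting of $0$ and the distinct points $(Z_n,1-\beta_n)$, define
$$V0=0,\qquad V(Z_n,1-\beta_n)=(bZ_n,-\beta_n).$$
We check (1). For the points with indices $n$ and $l$, the left side minus the right side equals
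$$\eta|Z_n-Z_l|^2+(2-k)(\beta_n-\beta_l)^2\ge0.$$
For the point with index $n$ and the origin, it equals
$$\eta|Z_n|^2-2\beta_n+(2-k)\beta_n^2\ge\tfrac14\eta|\xi_n|^2-2\beta_n\ge0.$$
By Lemma 4, there is a $\zeta$-strict pseudocontraction $\tilde T$ of $\mathbf R^3$ with
$$\tilde T0=0,\qquad\tilde T(Z_n,1-\beta_n)=((1-b)Z_n,1).$$

Run the algorithm with $\tilde A,\tilde T,\tilde f$ from $x_1=(1,1)$. If $x_n=(\xi_n,1)$, the first components of $x_n$ and $y_n$ lie in the disc of radius $2$. Step 1 then gives $z_n=(Z_n,1-\beta_n)$ and $x_{n+1}=(\xi_{n+1},1)$. By induction, $x_n=(\xi_n,1)\to(0,1)$. On the other hand, $0\in\Omega$ and $\tilde f(0)=0$, so $x^*=0$. □

**Corollary 1.** *Fix $\zeta\in[0,1)$, $\mu\in(0,1)$ and constant weights $\sigma,\delta\in(0,1)$. The following are equivalent.*

*(i) $\delta\le\Lambda_\mu(\sigma)$.*

*(ii) In every real Hilbert space, every run of Algorithm 1 under (H1)–(H4) converges strongly to $x^*$.*

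*(iii) In every real Hilbert space, criterion (3) holds for every run under (H1)–(H4) in which $A$ is sequentially weakly continuous with bounded range, $T$ is a $\zeta$-strict pseudocontraction, and $f:H\to C$ is a contraction with constant below $1/2$.*

**Proof.** Since $\Lambda_\mu(\sigma)<1-\zeta$, Theorem 1 shows that (i) implies (ii). Clearly (ii) implies (iii). If (i) fails, the run in Theorem 2(b) satisfies the right-hand side of (3) but not the left-hand side. □

Our last theorem concerns the tolerance in (W).

**Theorem 3.** *Let $\zeta=\mu=1/2$ and $\sigma_n\equiv1/5$. In $H=\ell^2$ there are data satisfying (H1)–(H4), with $T$ continuous and demicontractive, and a constant $K>0$, such that a bounded run of Algorithm 1 with*
$$\delta_n=\Lambda_\mu(\sigma_n)+K\sqrt{\beta_n}$$
*has no strongly convergent subsequence. Thus Theorem 1 is false if $o(\sqrt{\beta_n})$ is replaced by $O(\sqrt{\beta_n})$.*

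**Proof.** We regard complex $\ell^2$ as a real Hilbert space, with coordinates $x^{(j)}\in\mathbf C$ and unit vectors $e_j$. Take $C=H$, $f=0$, $\alpha_n=0$ and $\tau_1=1$. Here $\Lambda=16/35$, and $a=\theta/2$ in Lemma 8.

Put $q=1-\Lambda$. Fix an integer $J$ so large that $\Gamma:=q^{-J}>2$ and that $\xi=qe^{i\pi/(2J)}$ satisfies
$$2\Lambda\operatorname{Re}(1-\xi)>k|1-\xi|^2.\tag{20}$$
This is possible because (20) tends to the inequality $2\Lambda^2>k\Lambda^2$ as $J\to\infty$.

Choose $\theta_j=2\pi/N_j$, with integers $N_j$, such that
$$\theta_{j+1}<\frac{\sin(\pi/(2J))}{10\Gamma}\,\theta_j.\tag{21}$$
We will take $K$ large and then $\theta_1$ small. Let $a_j,\nu_j,D_j,\omega_j,p_j$ be given by Lemma 8 with $\theta=\theta_j$ and $\varrho=1+\theta_j^4$.

**Step 1.** We define $A$. Let $B$ be the compact skew operator with $(Bx)^{(j)}=ia_jx^{(j)}$. Let $\psi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[1,4\Gamma]$ and zero outside $[1/2,5\Gamma]$. Put
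$$G_j(\phi)=\nu_j\frac{\operatorname{dist}(\phi,\theta_j\mathbf Z)}{\arctan a_j},\qquad h_j(x)=\psi(|x^{(j)}|)\,\psi\Big(\frac{\|Bx\|}{a_j}\Big)\,G_j(\arg x^{(j)}),$$
with $h_j(x)=0$ if $x^{(j)}=0$, and set
$$Ax=\Big(1+\sum_jh_j(x)\Big)Bx.$$
Since $\theta_j/4\le\arctan a_j<\theta_j/2$, we have $0\le G_j\le1$ and $G_j(-\arctan a_j)=\nu_j$. By (21), at most one $h_j$ is nonzero at any point.

The function $h_j$ is $(M/\theta_j)$-Lipschitz and vanishes unless $\|Bx\|\le M\theta_j$. So the maps $x\mapsto h_j(x)Bx$ have a common Lipschitz constant, and $A$ is Lipschitz. Each of these maps is sequentially weak-to-norm continuous, and their sum converges uniformly. Hence $A$ is sequentially weakly continuous. It is also pseudomonotone, so (H1) holds. Moreover, $\mathrm{VI}(H,A)=\{0\}$.

**Step 2.** We prescribe the iterates in stages, starting from $x_1=e_1$. Throughout stage $j$, put $\beta_n=\theta_j^4$ and $\delta_n=\Lambda+K\theta_j^2$. The stage begins at a point $re_j$ with $r\in[1,2]$ and has two parts.

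- *Growth.* Put $x_{n+1}=\omega_jx_n$, in blocks of $N_j$ steps, until a block ends at $r'e_j$ with $r'\ge\Gamma$. Since $(1+\theta_j^4)^{N_j}\le2$ for small $\theta_1$, we have $r'\le2\Gamma$.
- *Transfer.* Pass through the points $r'q^l\big(\cos\frac{l\pi}{2J}\,e_j+\sin\frac{l\pi}{2J}\,e_{j+1}\big)$ for $l=0,\dots,J$. The last one is $(r'/\Gamma)e_{j+1}$, and it begins stage $j+1$.

Then $1\le\|x_n\|\le2\Gamma$ and $x_n\rightharpoonup0$. Thus no subsequence converges strongly. Each growth part contributes at least $\log(\Gamma/2)$ to $\sum\beta_n$, so (H4) holds with $\epsilon_n=\beta_n^2$.

**Step 3.** We check that $\tau_n\equiv1$ along these points. Let a step of stage $j$ start at $x_n$, with $\tau_n=1$. All the functions $h_l$ vanish at $x_n$, so $y_n=x_n-Bx_n$. By (21), only $h_j$ can be nonzero at $y_n$, and $\nu':=h_j(y_n)$ lies in $[0,\nu_j]$. Hence
$$Ay_n-Ax_n=\nu'Bx_n-(1+\nu')B^2x_n.$$
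The two terms are orthogonal, and $\|B^2x_n\|\le a_j\|Bx_n\|$. By (16), $\|Ay_n-Ax_n\|\le\mu\|x_n-y_n\|$. Thus $\tau_{n+1}=1$.

If $x_n\in\mathbf Ce_j$, then $\nu'=\nu_j$ and $u_n=(1-D_j)x_n$. At the other points of the stage, each coordinate of $u_n$ equals that of $x_n$ times $1+O(\theta_j)$. Comparing supports and norms, we see that for small $\theta_1$ the points $z_n=(1-\beta_n)u_n$ are distinct. They also satisfy $\|z_n\|\ge1/2$ and $z_n\rightharpoonup0$.

**Step 4.** The prescribed sequence is a run of Algorithm 1 provided that $(I-T)z_n=v_n$, where
$$\delta_nv_n=\sigma x_n+(s-\delta_n\beta_n)u_n-x_{n+1}.$$
We claim that
$$2\langle v_n,z_n\rangle>k\|v_n\|^2\qquad\forall n.\tag{22}$$
In a growth step, $\delta_nv_n=p'z_n$ with $p'=(p_j-\delta_n\theta_j^4)/(1-\theta_j^4)$. By (17),
$$2\delta_n\operatorname{Re}p'-k|p'|^2=(\delta_n-\Lambda)c_0\theta_j^2+O(\theta_j^4),$$
uniformly for $\delta_n\in(0,1)$. Since $\delta_n-\Lambda=K\theta_j^2$, this is positive once $K$ is large and $\theta_1$ is small. In a transfer step,
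$$v_n=\frac{x_n-x_{n+1}}{\Lambda}+O(\theta_j),\qquad z_n=x_n+O(\theta_j).$$
So (22) follows from (20) when $\theta_1$ is small. We also take $\theta_1$ small enough that $\Lambda+K\theta_1^2<1-\zeta$.

**Step 5.** We define $T$. The sequence $\{z_n\}$ has no strong cluster point. By (22), there are pairwise disjoint closed balls $U_n$ centered at $z_n$, with radii tending to zero, such that
$$2\langle v_n,x\rangle\ge k\|v_n\|^2,\qquad\langle x,z_n\rangle\ge\tfrac12\|z_n\|^2\qquad\forall x\in U_n.$$
This family of balls is locally finite. Choose continuous functions $\phi_n:H\to[0,1]$, vanishing outside $U_n$, with $\phi_n(z_n)=1$. Put
$$Vx=x+\sum_n\phi_n(x)(v_n-x),\qquad T=I-V.$$
Then $T$ is continuous, $T0=0$ and $Vz_n=v_n$.

For each $x$, the set $\{v:2\langle v,x\rangle\ge k\|v\|^2\}$ is convex. It contains $x$, and it contains $v_n$ when $x\in U_n$. Hence it contains $Vx$. On each $U_n$, the quantity $\langle Vx,z_n\rangle$ is bounded below by a positive number. Therefore $\mathrm{Fix}(T)=\{0\}$, and $T$ is $\zeta$-demicontractive.

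Finally, suppose that $x'_l\rightharpoonup x'$ and $Vx'_l\to0$. This sequence visits each $U_n$ only finitely often. So it has either a subsequence outside all the balls, where $V=I$, or a subsequence lying in balls whose indices tend to infinity. In both cases $x'=0$. Thus (H2) holds. □

**Remark 2.** Theorem 1 shows that monotone operators admit a strictly larger range of constant weights than pseudomonotone ones. We do not claim that $\Lambda_{\mu^2}$ is optimal for monotone operators, or that the tolerance $o(\sqrt{\beta_n})$ remains optimal when $T$ is required to be a strict pseudocontraction.

## 4. Applications

We apply Theorem 1 at the threshold. Let $H$ be real $\ell^2$, let $U$ be its closed unit ball, and let $C=\{x:x^{(1)}\ge0\}$. Define
$$Ax=(1+|x^{(2)}|)e_1,\qquad T=4P_U-3I,\qquad f(x)=\tfrac14(3x+e_1+2e_2).$$

The operator $A$ is Lipschitz and sequentially weakly continuous. It is pseudomonotone because it is a positive multiple of a constant vector. It is not monotone, as the points $0$ and $e_2-e_1$ show, and its range is unbounded. Since $I-P_U$ is firmly nonexpansive, $I-T=4(I-P_U)$ satisfies (1) with $\zeta=1/2$. We have
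$$\Omega=\{x\in U:x^{(1)}=0\},\qquad x^*=P_\Omega(e_1+2e_2)=e_2.$$

Take $\mu=1/3$, $\sigma_n=1/2$, $\beta_n=1/(n+1)$ and $\epsilon_n=1/n^2$. Then $\Lambda_\mu(1/2)=1/3$. With the critical weight $\delta_n=1/3$, the update is
$$x_{n+1}=\tfrac12x_n+\tfrac16u_n+\tfrac13T\Big(\tfrac1{n+1}f(x_n)+\tfrac n{n+1}u_n\Big).$$
By Theorem 1, $x_n\to e_2$ for all initial points.

Both inequalities in (2) fail here. The averaged map $(\gamma_nI+\delta_nT)/(\gamma_n+\delta_n)=I-\frac83(I-P_U)$ is not even quasi-nonexpansive, since it increases the norm of every $x$ with $\|x\|>4$. By Corollary 1, for these values of $\zeta$, $\mu$ and $\sigma$, no constant weight larger than $1/3$ works for all problems.
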